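# Multichannel Constrained Least Squares With $m$ Channels Is As Hard As Sparse Linear Systems With $m^{2-o(1)}$ Nonzeros

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the multichannel form of the filter design problem of Chan, Olkin and Cooley: minimize $\|HXG-D\|$ over a matrix filter $X$, subject to a bound on $\|XG\|$ or on $\|X\|$. Costs are allowed to depend polynomially on the logarithms of the condition number and the accuracy. We reduce any nonsingular linear system with $s$ nonzeros to one such problem with only $s^{1/2+o(1)}$ channels, in which $H$ and $G$ have three taps and $X$ has one. A solver of cubic cost in the number of channels would therefore solve all sparse systems in time $s^{3/2+o(1)}$. For one-tap $X$ and the bound on $\|XG\|$, three taps is the threshold: with two taps and full column rank, a preconditioner of condition number at most 4 gives cubic cost in exact arithmetic, with or without the constraint. With the bound on $\|X\|$, two taps are already hard, so a constraint alone can remove the benefit of a fast unconstrained solver. When all three filters have $n\ge30$ taps, one problem contains $n$ unrelated sparse systems.

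## 1 Introduction

The problem considered in this paper is

$$\begin{aligned}&\text{minimize}&&\|H(z)X(z)G(z)-D(z)\|^2\\&\text{subject to}&&\|X(z)G(z)\|^2\le c,\end{aligned}\tag{1}$$

where $H,X,G,D$ are real matrix polynomials and $c>0$. The input $G$ passes through a filter $X$, which is to be designed, and then through a fixed filter $H$. The constraint limits the power entering $H$. We call (1) Problem P. If the constraint is replaced by the bound

$$\|X(z)\|^2\le c\tag{2}$$

on the filter weights, we obtain Problem W.

A polynomial has $n$ *taps* if its degree is less than $n$. We let $X$ have $n$ taps, and $H$ and $G$ have $\ell$ taps. There are $m$ *channels* if all matrix dimensions are at most $m$. Every norm is the square root of the sum of squares of all coefficients.

Both problems have the form $\min\|Ax-b\|^2$ subject to $\|Bx\|^2\le c$. Chan, Olkin and Cooley [COC] proposed to solve such problems by finding the Lagrange multiplier with a few calls to a black box for

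$$(A^TA+\lambda B^TB)x=v.\tag{3}$$

Their aim was to let the constrained problem inherit the speed of a structured unconstrained solver. Their model case was Problem P with one channel. There (3) is a Toeplitz system and superfast solvers apply; see, for example, [TBR].

With several channels, as in active noise control [Ell], the filters no longer commute. The matrix in (3) is block Toeplitz with blocks of order up to $m^2$. Displacement methods solve it in $\tilde O(nm^{2\omega})$ arithmetic operations, where $\omega$ is an exponent of matrix multiplication [BJMS], [KN]. This is the price of $n$ dense systems of order $m^2$, and it makes no use of the fact that the symbol is a Kronecker product. When $n=\ell=1$, two singular value decompositions reduce the cost to $O(m^3)$.

Two questions arise. Can the cascade structure be used to obtain a black box of cubic cost in $m$? And when the unconstrained problem has cubic cost, does the constrained problem have it too?

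To state the answers we fix the meaning of solving a problem. A *test system* of size $s\ge2$ and precision $\tau$ is a nonsingular integer system $Mu=f$ in which $M$ has at most $s$ nonzeros and

$$s,\ \|M\|,\ \|M^{-1}\|,\ \|f\|\le2^\tau.$$

To solve it is to find $u$ with $\|u-M^{-1}f\|\le2^{-\tau}$. Conjugate gradients on the normal equations take $O(s^2)$ exact arithmetic operations; for bit complexity see [PV]. We know of no method, in either model, with cost $s^{\alpha}\tau^{O(1)}$ and $\alpha<2$.

An instance of Problem P or W has *precision* $\tau$ if its data are integer multiples of $2^{-\tau}$ of modulus at most $2^\tau$, its dimensions and numbers of taps are at most $2^\tau$, and $\sigma_{\min}(A)\ge2^{-\tau}$. Let opt be its least feasible residual norm. A *solution* is a feasible $x$ with $\|Ax-b\|\le\mathrm{opt}+2^{-\tau}$. A *coarse solution* need only satisfy

$$\|Bx\|\le2\sqrt c,\qquad\|Ax-b\|\le2\,\mathrm{opt}+2^{-\tau}.$$

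Table 1.1 gives the results for $n=1$. "Cubic" means $m^3\tau^{O(1)}$ arithmetic operations. "Hard" means that every test system of size $s$ reduces to finding a coarse solution of one instance with $s^{1/2+o(1)}$ channels. In a hard case, any exponent of $m$ below 4 would give a subquadratic solver for general sparse systems. The first row is classical.

| Taps in $H$ and $G$ | No constraint | Problem P | Problem W |
|---|---|---|---|
| 1 | cubic | cubic | cubic |
| 2 | cubic | cubic | hard |
| 3 or more | hard | hard | hard |

Table 1.1: Complexity When $X$ Has One Tap

Hardness relative to general sparse systems was studied by Kyng and Zhang [KZ], and relative to linear programs in [DKZ]. Their target problems have sparsity patterns that can be adapted to the input. Here we may choose only a few matrices of order $m$, each of which acts alike on every row or every column of $X$. For $n=1$, equation (3) is a multiterm Sylvester equation. The lack of an analogue of the Bartels–Stewart algorithm [BS] for such equations is well recognized [Sim]. It is also classical that a few matrices can simulate many [GP], but that simulation does not reduce their order.

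The main step here is to store an arbitrary sparse system in matrices whose order is nearly the *square root* of its size. It rests on Behrend's sphere construction [Beh], as used in [RS] and [AMS], and on Strassen's idea that one matrix product contains nearly $m^2$ independent scalar products [Str]. We are not aware of an earlier use of these ideas for least squares problems.

In section 2 we construct the black box for two taps. Section 3 turns a sparse system into a small matrix equation. Section 4 proves the hard entries of Table 1.1, section 5 treats long filters, and section 6 contains concluding remarks.

## 2 A Black Box For Two Taps

Let $n=1$, $H=H_0+zH_1$ and $G=G_0+zG_1$, and suppose that $A:X\mapsto HXG$ has full column rank. In this section arithmetic is exact. As is customary, a symmetric eigendecomposition is counted as $O(m^3)$ operations.

The matrix $\mathbf H=\binom{H_0}{H_1}$ has full column rank and $\mathbf G=(G_0\ \ G_1)$ has full row rank. After two QR factorizations and a change of variable, we may assume that $\mathbf H^T\mathbf H=I$ and $\mathbf G\mathbf G^T=I$. Define

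$$\begin{aligned}\mathcal CX&=(H_0XG_1-H_1XG_0)/\sqrt2,\\ \mathcal SY&=\left(I-\tfrac12(H_0H_0^T+H_1H_1^T)\right)Y+Y\left(I-\tfrac12(G_0^TG_0+G_1^TG_1)\right).\end{aligned}$$

The Sylvester operator $\mathcal S$ is diagonalized by two symmetric eigendecompositions. Our approximation to the inverse of $\mathcal N=A^TA$ is

$$\mathcal R=I+\mathcal C^T\mathcal S^{-1}\mathcal C.$$

**Theorem 2.1** *Under these assumptions $\mathcal S$ is positive definite and the eigenvalues of $\mathcal R\mathcal N$ lie in $[\frac12,2]$. For Problem P and any $\lambda\ge0$, equation (3) can be solved to relative error $\epsilon\le1$ in the energy norm in $O(m^3\log(2/\epsilon))$ operations.*

**Proof.** Put $Z_{ij}=H_iXG_j$. Then $\|X\|^2=\sum\|Z_{ij}\|^2$, and

$$\begin{aligned}\|HXG\|^2&=\|Z_{00}\|^2+\|Z_{01}+Z_{10}\|^2+\|Z_{11}\|^2,\\ \|X\|^2-\|\mathcal CX\|^2&=\|Z_{00}\|^2+\tfrac12\|Z_{01}+Z_{10}\|^2+\|Z_{11}\|^2.\end{aligned}$$

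Therefore

$$I-\mathcal C^T\mathcal C\preceq\mathcal N\preceq2(I-\mathcal C^T\mathcal C).\tag{4}$$

In particular, all singular values of $\mathcal C$ are less than 1.

Now let $\Pi=\mathbf H\mathbf H^T$, $\Pi'=\mathbf G^T\mathbf G$ and $J=\frac1{\sqrt2}\begin{pmatrix}0&Y\\-Y&0\end{pmatrix}$. Since $\mathcal C^TY=\mathbf H^TJ\mathbf G^T$,

$$\|Y\|^2-\|\mathcal C^TY\|^2=\|J\|^2-\|\Pi J\Pi'\|^2.$$

Since $JJ^T=\frac12\mathrm{diag}(YY^T,YY^T)$, and similarly for $J^TJ$,

$$\langle Y,\mathcal SY\rangle=\|(I-\Pi)J\|^2+\|J(I-\Pi')\|^2.$$

The projections $\Pi$ and $\Pi'$ split $J$ into four orthogonal parts. The first expression counts once each of the three parts other than $\Pi J\Pi'$. The second counts the same parts, one of them twice. Hence

$$0\prec I-\mathcal C\mathcal C^T\preceq\mathcal S\preceq2(I-\mathcal C\mathcal C^T).\tag{5}$$

We have $(I-\mathcal C^T\mathcal C)^{-1}=I+\mathcal C^T(I-\mathcal C\mathcal C^T)^{-1}\mathcal C$. By (5), $\mathcal R$ lies between this operator and half of it. By (4), $\frac12\mathcal N^{-1}\preceq\mathcal R\preceq2\mathcal N^{-1}$.

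After $k$ steps of preconditioned conjugate gradients the relative error is thus at most $2\cdot3^{-k}$, and each step costs $O(m^3)$. For $\lambda>0$, apply the construction to the two-tap filter $\binom{H}{\sqrt\lambda I}$. $\Box$

From now on we call a quantity *moderate* if it is at most $2^{O(\tau)}$, with an absolute implied constant.

**Corollary 2.2** *For $n=1$, $\ell=2$ and precision $\tau$, Problem P and the unconstrained problem can be solved in $O(m^3\tau^2)$ operations.*

**Proof.** Let $x(\lambda)$ solve (3) with $v=A^Tb$, and put $\phi(\lambda)=\|Bx(\lambda)\|^2$. The unconstrained solution is $x(0)$. Since $\lambda\phi(\lambda)\le\|b\|^2$, we have $\phi(\|b\|^2/c)\le c$. The bound on $\sigma_{\min}(A)$ makes $x$, $\phi$ and their derivatives moderate for $\lambda\ge0$.

Take $\epsilon=2^{-\kappa\tau}$ for a large constant $\kappa$. Each evaluation of $x$ and $\phi$ to error $\epsilon/4$ costs $O(m^3\tau)$. Either we find that $\phi(0)\le c+\epsilon$ and take $\lambda=0$, or $O(\tau)$ bisection steps give $\lambda$ with $|\phi(\lambda)-c|\le\epsilon$. As $x(\lambda)$ minimizes the Lagrangian,

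$$\|Ax(\lambda)-b\|^2\le\mathrm{opt}^2+\lambda(c-\phi(\lambda))\le\mathrm{opt}^2+\lambda\epsilon.$$

Scaling the computed vector into the feasible set changes it by a moderate multiple of $\epsilon$. For large enough $\kappa$ the result is a solution. $\Box$

The same argument does not apply to Problem W, because adding $\lambda I$ to $A^TA$ need not give the normal operator of a two-tap cascade.

## 3 A Matrix Equation For Sparse Systems

Fix a test system $Mu=f$. A linear system with moderate coefficients and right-hand side, together with a linear decoding map $x\mapsto u(x)$, *encodes* the test system if

- (E1) it has an exact solution of moderate norm;
- (E2) every $x$ with residual norm $\eta$ satisfies $\|u(x)-M^{-1}f\|\le2^{O(\tau)}\eta$.

When checking (E2), we write $F\approx F'$ for $\|F-F'\|\le2^{O(\tau)}\eta$. To pass from one encoding to the next, we check that moderate solutions extend and that the new equations imply the old ones with $\approx$. We make only a bounded number of such passages, so all constants remain moderate.

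The main tool expresses an entrywise product $W\circ Z$ through ordinary matrix products. Let

$$I_1=\{0,\dots,q-1\}^d,\qquad I_2=\{0,\dots,2q-1\}^d,$$

and let $W$ and $Z$ be indexed by $I_1\times I_1$. Below, $i,j\in I_1$ and $k\in I_2$. For each integer $r$ with $0\le r\le dq^2$ we define two masks and two matrices.

- The mask $\mu_r$ keeps the entries $(i,j)$ with $\|i-j\|^2=r$ and sets the others to zero.
- The mask $\nu_r$ does the same for the entries $(k,j)$ with $\|k-2j\|^2=r$.
- $(E_r)_{ki}=1$ if $\|k-2i\|^2=r$. The other entries are zero.
- $(W_r)_{ik}=W_{i,k-i}$ if $\|k-2i\|^2=r$ and $k-i\in I_1$. The other entries are zero.

**Lemma 3.1**

$$W\circ Z=\sum_r\mu_r\Big(W_r\,\nu_r\big(E_r\,\mu_r(Z)\big)\Big).\tag{6}$$

**Proof.** The parallelogram law gives

$$\|k-2i\|^2+\|k-2j\|^2=2\|k-i-j\|^2+2\|i-j\|^2.$$

So if $\|k-2i\|^2$, $\|k-2j\|^2$ and $\|i-j\|^2$ all equal $r$, then $k=i+j$. Conversely, if $k=i+j$, these three numbers are equal.

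Fix $i,j$. Only $r=\|i-j\|^2$ contributes to entry $(i,j)$ of the sum. Put $Z'=\nu_r(E_r\mu_r(Z))$. In $\sum_k(W_r)_{ik}Z'_{kj}$ only $k=i+j$ can contribute, which gives $W_{ij}Z'_{i+j,j}$. Likewise, in

$$Z'_{i+j,j}=\sum_{i'}(E_r)_{i+j,i'}\,\mu_r(Z)_{i'j}$$

only $i'=i$ can contribute, which gives $Z_{ij}$. $\Box$

As an illustration, take $d=1$, $q=2$ and $r=1$. The product $W_1Z'$ is

$$\begin{pmatrix}W_{01}\\W_{10}\end{pmatrix}\begin{pmatrix}Z_{10}&Z_{01}\end{pmatrix},$$

and its off-diagonal entries are the two products wanted. The point of the lemma is that $W$ is arbitrary, while each mask is the zero set of a matrix of rank at most $d+2$.

**Theorem 3.2** *Every test system is encoded by a system*

$$\Lambda Y-Y\Lambda=0,\qquad SYT=C,\tag{7}$$

*in which $\Lambda,S,T,C$ are integer matrices of order $N=\sqrt s\,2^{O(\sqrt{\log s})}$, the matrix $\Lambda$ is diagonal with entries at least 2, and $S^2=0$. The order $N$ depends only on $s$. The matrices can be constructed in $N^2\tau^{O(1)}$ bit operations, and $u$ consists of prescribed entries of $Y$.*

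**Proof.** Let $d$ be the least positive integer with $2^{2d^2}\ge s$. Put $q=2^d$ and $p=q^d$. Then $d=O(\sqrt{\log s})$ and $\sqrt s\le p\le\sqrt s\,2^{2d}$. Also $|I_1|=p$ and $|I_2|=qp$.

1. *Placing the nonzeros.* Assign the nonzeros of $M$ to distinct positions of a $p\times p$ array $W$, whose other entries are zero. Let $\pi$ permute cyclically the positions belonging to each column of $M$, and let $\rho$ do the same for each row of $M$. Both fix the unused positions. Let the array $F$ hold $f_i$ in one position belonging to row $i$, for each $i$, and zeros elsewhere. With permutations acting on the entries of arrays, consider

$$U-\pi U=0,\qquad W\circ U+V-\rho V=F.\tag{8}$$

Decode $u_j$ from one position of $U$ belonging to column $j$.

For (E1), put the exact $u_j$ in all positions of column $j$, and zeros in unused positions. Then $F-W\circ U$ sums to zero on each cycle of $\rho$, and its partial sums give $V$. For (E2), the first equation shows that all positions of column $j$ hold a value $\approx u_j$. Summing the second equation over each cycle of $\rho$ gives $Mu\approx f$.

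2. *Removing the permutations.* We use the theorem of Beneš and Waksman [Ben], [Wak]. Every permutation of $\{0,1\}^h$ is a product of $2h-1$ permutations, each of which can change only one fixed bit, and the factors can be found in $O(h2^h)$ steps.

Our positions are strings of $2d^2$ bits. Flipping one bit of every position permutes the rows or the columns. Each factor therefore acts as

$$Z\mapsto W'\circ Z+W''\circ(\Pi Z\Pi'),$$

where $W',W''$ are complementary zero-one matrices and $\Pi,\Pi'$ are permutation matrices. Introduce an unknown and a defining equation for each intermediate array in $\pi U$ and $\rho V$. Each factor is an isometry, so the residuals along a chain only add. We obtain an encoding with $O(d^2)$ entrywise products.

3. *Removing the entrywise products.* Expand each product by (6). Every mask there keeps the entries at which an integer matrix $\Gamma$ vanishes, where

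$$\Gamma_{ij}=\|i-j\|^2-r\quad\text{or}\quad\Gamma_{kj}=\|k-2j\|^2-r.$$

To apply this mask to an expression $Z$, introduce unknowns $Z',Z''$ and impose

$$\Gamma\circ Z'=0,\qquad Z'+\Gamma\circ Z''=Z.\tag{9}$$

The nonzero entries of $\Gamma$ have modulus at least 1. Hence (9) has a solution with $\|Z'\|,\|Z''\|\le\|Z\|$. Moreover, for any values of the unknowns, $Z'$ differs from the masked $Z$ by at most the residual norm of (9). Masks are nested only three deep in (6), so (E1) and (E2) are preserved.

Expanding the squared distance writes $\Gamma$ as a sum of $d+2$ outer products of integer vectors. Thus $\Gamma\circ Z'$ is a sum of $d+2$ terms $\Delta Z'\Delta'$ with $\Delta,\Delta'$ diagonal, and similarly for $Z''$. Every term of every equation is now an unknown multiplied on the left and right by integer matrices. There are $2^{O(d)}$ terms, and all dimensions are at most $qp$.

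4. *Collecting the equations.* Pad all matrices with zeros to order $qp$. Give each term its own copy of its unknown, and add an equation setting the copy equal to the original. No unknown now occurs twice in one equation, so the system reads

$$\sum_aS_{ea}Y_aT_{ea}=C_e,\qquad e=1,\dots,g,$$

with $2\le g\le2^{O(d)}$. Let $S_a$ be the block column $(S_{ea})_e$ and $T_a$ the block row $(T_{ea})_e$. The diagonal blocks of $\sum_aS_aY_aT_a$ are the left sides above.

For each pair $e\ne e'$, add a free unknown to block $(e,e')$. This is one more term $S_aY_aT_a$, with a unit block column and a unit block row. The system becomes

$$\sum_aS_aY_aT_a=\mathrm{diag}(C_1,\dots,C_g)\equiv C.$$

Let $S$ be the block row of the $S_a$ and $T$ the block column of the $T_a$. The equation is then $SYT=C$ with $Y=\mathrm{diag}(Y_a)$.

Take $\Lambda=\mathrm{diag}(2I,3I,\dots)$. For unrestricted $Y$, block $(a,a')$ of $\Lambda Y-Y\Lambda$ is $(a-a')Y_{aa'}$. So the first equation of (7) makes the off-diagonal blocks $\approx0$, and (7) is an encoding. There are at least $g$ diagonal blocks in $Y$, so $S,T,C$ can be padded with zeros to the order of $Y$.

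Finally, replace $\Lambda,S,T,C$ by

$$\begin{pmatrix}\Lambda&0\\0&\Lambda\end{pmatrix},\quad\begin{pmatrix}0&0\\S&0\end{pmatrix},\quad\begin{pmatrix}T&0\\0&0\end{pmatrix},\quad\begin{pmatrix}0&0\\C&0\end{pmatrix}.$$

The old equations now apply to the leading block of the unknown, the other blocks may be taken as zero, and $S^2=0$. The order is $N=p\,2^{O(d)}$. If vanishing terms are retained throughout, it depends only on $s$. Once the permutations are factored, each entry can be written in $\tau^{O(1)}$ bit operations. $\Box$

Placing the two halves of (7) in separate diagonal blocks gives one consistent Sylvester equation with three terms. The theorem thus also bears on the problem of extending [BS], when rectangular coefficients and singular operators are admitted.

## 4 Hardness Results For Short Filters

We say that test systems *reduce* to a class of instances if the following holds. From a test system of size $s$ and precision $\tau$ one can construct an instance in the class with precision $O(\tau)$ and

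$$m=\sqrt s\,2^{O(\sqrt{\log s})}$$

channels, such that every coarse solution yields a solution of the test system. Construction and decoding must take $m^2\tau^{O(1)}$ bit operations.

In both proofs $\Lambda,S,T,C$ come from Theorem 3.2, and $\Lambda_1=\mathrm{diag}(\Lambda,I)$ has order $2N$. The unknown $X$ has four blocks $X_{ij}$ of order $2N$.

**Theorem 4.1** *Test systems reduce to Problem P with $n=1$ and $\ell=3$. The same is true with the constraint deleted.*

**Proof.** Put

$$P=\begin{pmatrix}0&I\\0&S\end{pmatrix},\qquad Q=\begin{pmatrix}0&T\\0&0\end{pmatrix},\qquad R=\Lambda_1+P^2.$$

Here $Q^2=0$, and $P^2$ can be written down directly because $S^2=0$. Define

$$H=\begin{pmatrix}I-z^2R&zI-z^2P\end{pmatrix},\qquad G=\begin{pmatrix}I-z^2\Lambda_1\\zI-z^2Q\end{pmatrix},\qquad D=z^4\,\mathrm{diag}(0,C).\tag{10}$$

We first show that $HXG=D$ encodes the test system. The coefficients of $HXG$ are

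$$\begin{aligned}z^0:&\quad X_{11},\\ z^1:&\quad X_{12}+X_{21},\\ z^2:&\quad X_{22}-PX_{21}-X_{12}Q-RX_{11}-X_{11}\Lambda_1,\\ z^3:&\quad-RX_{12}-X_{21}\Lambda_1-PX_{22}-X_{22}Q,\\ z^4:&\quad RX_{11}\Lambda_1+RX_{12}Q+PX_{21}\Lambda_1+PX_{22}Q.\end{aligned}$$

Write $Z=X_{21}$. The first three equations give

$$X_{11}\approx0,\qquad X_{12}\approx-Z,\qquad X_{22}\approx PZ-ZQ.\tag{11}$$

On substitution in the last two, the terms containing $P^2$ or $PZQ$ cancel. What remains is

$$\Lambda_1Z-Z\Lambda_1\approx0,\qquad PZ\Lambda_1-\Lambda_1ZQ\approx\mathrm{diag}(0,C).$$

The diagonal entries of $\Lambda$ are at least 2. So the first relation gives $Z\approx\mathrm{diag}(Z_1,Z_2)$, where $Z_1,Z_2$ are the diagonal blocks of $Z$, and $\Lambda Z_1\approx Z_1\Lambda$. The second then gives

$$Z_2\approx\Lambda Z_1T,\qquad SZ_2\approx C.$$

Thus $Y=\Lambda Z_1$ satisfies (7) with $\approx$, which proves (E2). For (E1), take a moderate solution $Y$ of (7), put $Z=\mathrm{diag}(\Lambda^{-1}Y,YT)$, and use (11) with equality. Call the result $X^*$.

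It remains to give $A$ full column rank. For $0<\delta\le1$ put

$$\hat H=\begin{pmatrix}H\\\delta I\end{pmatrix},\qquad\hat G=\begin{pmatrix}G&\delta I\end{pmatrix},\qquad\hat D=\begin{pmatrix}D&0\\0&0\end{pmatrix}.\tag{12}$$

The four blocks of the new residual are $HXG-D$, $\delta HX$, $\delta XG$ and $\delta^2X$. In particular $\sigma_{\min}(A)\ge\delta^2$.

Let $K$ be a moderate power of two that bounds both the factor in (E2) and $\|X^*\|+\|HX^*\|+\|X^*G\|$. It can be chosen from $\tau$ alone. With $c=K^2$, the matrix $X^*$ is feasible, so $\mathrm{opt}\le\delta K$ with or without the constraint.

Take $\delta=2^{-\tau-2}K^{-2}$ and a sufficiently large precision $O(\tau)$. A coarse solution then has $\|HXG-D\|\le3\delta K$, and its decoded vector has error at most $3\delta K^2<2^{-\tau}$. $\Box$

In Theorem 4.1 the difficulty lies in the black box itself. In the next theorem the unconstrained problem has cubic cost for every right-hand side, by Theorem 2.1, and the difficulty comes entirely from the constraint.

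**Theorem 4.2** *Test systems reduce to Problem W with $n=1$ and $\ell=2$.*

**Proof.** Let $\Lambda_0=\mathrm{diag}(\Lambda,0)$, $D=\mathrm{diag}(0,C)$, $L=\begin{pmatrix}I&0\\S&I\end{pmatrix}$ and $U=\begin{pmatrix}I&T\\0&I\end{pmatrix}$. This time put

$$P=L\Lambda_0L^{-1}=\begin{pmatrix}\Lambda&0\\S\Lambda&0\end{pmatrix},\qquad Q=U^{-1}\Lambda_1U=\begin{pmatrix}\Lambda&(\Lambda-I)T\\0&I\end{pmatrix}.$$

Consider the system

$$PZ-ZQ=D,\qquad Z_{22}=0,\tag{13}$$

where $Z$ has blocks of order $N$. Write $Z=L\hat ZU$. Since $LDU=D$, the first equation becomes $\Lambda_0\hat Z-\hat Z\Lambda_1=D$. With $Y=\hat Z_{11}=Z_{11}$, its blocks give

$$\Lambda Y\approx Y\Lambda,\qquad\hat Z_{12}\approx0,\qquad\hat Z_{21}\approx0,\qquad\hat Z_{22}\approx-C.$$

Hence $Z_{22}\approx SYT-C$, and $Y$ satisfies (7) with $\approx$. Conversely, if $Y$ solves (7), then $Z=L\,\mathrm{diag}(Y,-C)\,U$ solves (13). So (13) is an encoding.

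Next let

$$H'=\begin{pmatrix}I&zI+P\end{pmatrix},\qquad G'=\begin{pmatrix}I\\zI+Q\end{pmatrix}.$$

With $Z=X_{21}$, the coefficients of $z^2,z^1,z^0$ in $H'XG'=D$ give, in turn,

$$X_{22}\approx0,\qquad X_{12}\approx-Z,\qquad X_{11}+PZ-ZQ\approx D.$$

Conversely, these three relations with equality imply $H'XG'=D$. Now view $X$ as a $4\times4$ array of blocks of order $N$. The conditions $X_{11}=0$ and $Z_{22}=0$ say that $X$ vanishes on the set of blocks

$$\Omega=\{(1,1),(1,2),(2,1),(2,2),(4,2)\}.$$

Thus the system

$$H'XG'=D,\qquad X=0\ \text{on }\Omega\tag{14}$$

is an encoding. Let the moderate power of two $K$ bound both its factor in (E2) and the norm of a solution $X^*$.

We enforce the zero pattern by the norm constraint. Put $\theta=2^{\tau+2}K^2$ and substitute $X=\Theta\tilde X\Theta'$, where

$$\Theta=\mathrm{diag}(\theta^{-2}I,\theta^{-2}I,I,\theta^{-1}I),\qquad\Theta'=\mathrm{diag}(\theta I,I,\theta^2I,\theta^2I).$$

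The blocks of $\tilde X$ are multiplied by $\theta$ to the powers

$$\begin{pmatrix}-1&-2&0&0\\-1&-2&0&0\\1&0&2&2\\0&-1&1&1\end{pmatrix},$$

and these are negative exactly on $\Omega$. Take $H=H'\Theta$, $G=\Theta'G'$ and $c=K^2$, with unknown $\tilde X$. The matrix corresponding to $X^*$ is feasible and has zero residual. On the other hand, if $\|\tilde X\|\le2K$, then the part of $X$ on $\Omega$ has norm at most $2K/\theta=2^{-\tau-1}/K$.

Finally apply (12), which keeps $\ell=2$. We obtain $\mathrm{opt}\le\delta K'$, with $K'$ moderate and independent of $\delta$. Choose $1/\delta$ to be a moderate power of two with $3\delta K'\le2^{-\tau-1}/K$, and take a sufficiently large precision $O(\tau)$. Every coarse solution then has residual at most $2^{-\tau}/K$ in (14), and (E2) completes the proof. $\Box$

**Corollary 4.3** *Let $\beta\ge2$. Suppose that coarse solutions can be found in $m^\beta\tau^{O(1)}$ operations for any one of the classes in Theorems 4.1 and 4.2. Then all test systems can be solved in $s^{\beta/2+o(1)}\tau^{O(1)}$ operations.*

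**Proof.** Construct the instance, call the algorithm once and decode. $\Box$

The corollary holds for arithmetic operations and for bit operations, and for randomized as well as deterministic algorithms. It places no restriction on how the algorithm uses $H$ and $G$.

## 5 Hardness Results For Long Filters

In the application of [COC] the three filters have the same length. We show that in this regime the number of sparse systems contained in one instance grows in proportion to the length. The idea is to place different systems at different frequencies.

**Theorem 5.1** *Let $30\le n\le2^\tau$, and let $n$ test systems of size $s$ and precision $\tau$ be given. There is one instance of Problem P, with $n$ taps in each of $H$, $X$ and $G$, with $m=\sqrt s\,2^{O(\sqrt{\log s})}$ channels and with precision $O(\tau)$, every coarse solution of which yields solutions of all $n$ systems. Construction and decoding take $nm^2\tau^{O(1)}$ bit operations.*

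**Proof.** Let $t=\lfloor n/30\rfloor$. The $t$-th roots of unity form $\lfloor t/2\rfloor+1>n/60$ classes under conjugation. Merge the test systems into block diagonal systems, at most 60 at a time, and assign one to each class, repeating systems if necessary. Regard each as having size $60s$. For each root $\zeta$, let $H^\zeta,G^\zeta,D^\zeta$ be the encoding (10) of its system. These encodings are real, have the same dimensions, and agree at conjugate roots.

1. *Interpolation.* Let $H_j(z)$ be the $t$-tap polynomial whose value at each $\zeta$ is the $j$-th coefficient of $H^\zeta$. Define $G_j(z)$ and $D_j(z)$ likewise. Their coefficients are real and moderate. Put

$$H=\sum_{j=0}^2z^{3tj}H_j,\qquad G=\sum_{j=0}^2z^{3tj}G_j,\qquad D=\sum_{j=0}^4z^{3tj}D_j.$$

Let $E(z)$ be the row of ten blocks $z^{(3j+e)t}(z^t-1)I$, where $0\le j\le4$ and $e=0,1$. Consider

$$HXG+EU=D,\tag{15}$$

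in which $X$ and the block column $U=(U_{je})$ have $t$ taps. Its residual is $\sum_jz^{3tj}R_j$, where

$$R_j=\sum_{i+k=j}H_iXG_k-D_j+(z^t-1)(U_{j0}+z^tU_{j1}).$$

Each $R_j$ has degree less than $3t$, so the five pieces do not overlap.

The values $R_j(\zeta)$ are the residual coefficients of the encoding at $\zeta$, with $X(\zeta)$ as its unknown. Also $\|R_j(\zeta)\|\le\sqrt{3t}\,\|R_j\|$. Decoding $\operatorname{Re}X(\zeta)$ therefore gives (E2) for every system.

For (E1), let $X$ interpolate moderate real solutions, the same at conjugate roots. Then $\sum_{i+k=j}H_iXG_k-D_j$ is divisible by $z^t-1$. The quotient has degree less than $2t$ and moderate coefficients, and it determines $U_{j0}$ and $U_{j1}$.

2. *Restoring the cascade form.* Put

$$H'=\begin{pmatrix}H&z^{15t}E\end{pmatrix},\qquad G'=\begin{pmatrix}z^{15t}G\\I\end{pmatrix},\qquad D'=z^{15t}D.$$

For a $t$-tap unknown $V$ with four blocks,

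$$H'VG'=HV_{12}+z^{15t}(HV_{11}G+EV_{22})+z^{30t}EV_{21}G.$$

Both $HV_{12}$ and the expression in parentheses have degree less than $15t$. So the three parts do not overlap, and the middle part of $H'VG'=D'$ is (15). The other two parts vanish when $V_{12}$ and $V_{21}$ are zero. Hence $H'VG'=D'$ encodes all the systems. The degrees of $H'$ and $G'$ are at most $29t<n$.

3. *Allowing $n$ taps.* For $0<\delta\le1$ take

$$\hat H=\begin{pmatrix}H'&0\\\delta^{-1}z^{n-t}I&-\delta^{-1}I\\\delta I&0\end{pmatrix},\qquad\hat G=\begin{pmatrix}G'&\delta I\end{pmatrix}.$$

Let $\hat D$ have $D'$ in its leading block and zeros elsewhere, and let the unknown $\binom V{V'}$ have $n$ taps. Three of the residual blocks are

$$H'VG'-D',\qquad z^{n-t}V-V',\qquad\delta^2V.$$

The last two give $\sigma_{\min}(A)\ge\delta^2/3$. In the middle one, the coefficients of $V$ of degree $t$ or more cannot be cancelled by $V'$, so their norm is at most the residual norm. Truncating $V$ to $t$ taps therefore gives (E2), with a factor independent of $\delta$.

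If $V^*$ is a moderate solution from step 2, the pair $V^*,\,z^{n-t}V^*$ annihilates the second block row. Its residual is at most a moderate multiple of $\delta$, and it is feasible for a moderate $c$. Both bounds are independent of $\delta$, which we now choose as in Theorem 4.1.

4. *Rounding.* The interpolated coefficients need not be rational. We compute them by FFT to $\kappa\tau$ bits, for a constant $\kappa$. This changes $A$, $B$ and $b$ by a moderate multiple of $2^{-\kappa\tau}$. For large $\kappa$ we still have $\sigma_{\min}(A)\ge\delta^2/6$, so every vector with residual at most 1 has moderate norm. Its rounded and unrounded residuals then differ by less than $\delta$, again for large $\kappa$. After enlarging $c$ and decreasing $\delta$ by constant factors, the conclusion is unchanged. Decoding uses FFTs of the same precision. $\Box$

When $\ell=n\ge30$, the block Toeplitz solvers of section 1 handle (3) at the price of about $n$ dense systems of order $m^2$. Theorem 5.1 shows that any method for Problem P, whatever structure it uses, must be able to solve $n$ arbitrary sparse systems with $m^{2-o(1)}$ nonzeros each.

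## 6 Conclusions

The Kronecker structure of the multichannel cascade cannot bring the worst-case exponent of $m$ below 4, unless general sparse linear systems can be solved in subquadratic time. If $\omega=2$, the block Toeplitz solvers attain this exponent. For one-tap $X$, the passage from cubic cost to hardness occurs between two and three taps in Problem P, and between one and two taps in Problem W.

The two-tap case bears directly on the program of [COC]. For one and the same operator $A$, the unconstrained problem and the power-constrained problem have cubic cost, while the problem with $B=I$ is hard. Thus a fast unconstrained solver is not enough: what matters is whether the structure survives the addition of $\lambda B^TB$.

Our hardness results are reductions, not unconditional lower bounds. They concern methods whose cost is polylogarithmic in the condition number, and they do not limit iterative methods on well-conditioned data. The hard instances have condition number $2^{O(\tau)}$, which is polynomial in $m$ when $\tau=O(\log s)$. We have not determined the complexity of Problem P when $\ell=2$ and $n>1$, or when only one of $H$ and $G$ is limited to two taps.
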